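# EXTRA ORBITALS MAKE A RIEMANNIAN NEWTON ALGORITHM CONVERGE TO THE GLOBAL MINIMIZER FOR GAPPED NONLINEAR EIGENVALUE PROBLEMS WITH CONVEX INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a total energy with a convex density term over $n\times k$ matrices with orthonormal columns. The Riemannian Newton algorithm of Zhao, Bai and Jin can converge to a local minimizer that does not solve the associated nonlinear eigenvalue problem. Suppose that this eigenvalue problem has a solution with gap $\Delta>0$, and let $W$ be the spectral width of the linear part, minimized over diagonal shifts. We prove that if $k+p$ orbitals may be fractionally occupied and $p>W/\Delta+3$, then the global minimizer is the only local minimizer. The threshold has no further dependence on $n$, $k$ or the strength of the nonlinearity. For general symmetric linear parts it is optimal up to the additive constant. Given a positive lower bound on $\Delta$, we obtain a Riemannian Newton algorithm on a larger Grassmann manifold that converges to the global minimizer from every starting point, with a quadratic final rate.

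**Keywords.** Nonlinear eigenvalue problem, Riemannian Newton algorithm, Grassmann manifold, global minimizer, overparametrization

**AMS subject classifications.** 15A18, 65F15, 49M15, 90C26

## 1. Introduction

The subject of this paper is the total energy minimization problem

$$\min_{X\in\mathbb R^{n\times k}}E(XX^T)\quad\text{s.t.}\quad X^TX=I_k,\qquad E(D):=\tfrac12\mathrm{tr}(LD)+\tfrac12F(\mathrm{diag}\,D).\tag{1.1}$$

Here $1\le k<n$, the matrix $L$ is real symmetric, and $F:\mathbb R^n\to\mathbb R$ is convex and of class $C^3$. The vector $\mathrm{diag}\,D$ is the diagonal of $D$, and $\mathrm{Diag}(v)$ is the diagonal matrix built from $v$. The problem of Zhao, Bai and Jin [18] is the *Hartree case*

$$F(\rho)=\tfrac\alpha2\rho^TL^\dagger\rho,\qquad L\succeq0,\quad\alpha\ge0,$$

with $L$ a discrete Laplacian. Put $H(D):=L+\mathrm{Diag}(\nabla F(\mathrm{diag}\,D))$. The associated nonlinear eigenvalue problem is

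$$H(XX^T)X=X\Lambda_k,\qquad X^TX=I_k,\tag{1.2}$$

where $\Lambda_k$ is diagonal and carries the $k$ lowest eigenvalues of $H(XX^T)$. For a solution $X_*$ we write $D_*=X_*X_*^T$. We denote the eigenvalues of $H(D_*)$ by $\lambda_1\le\dots\le\lambda_n$ and call $\Delta:=\lambda_{k+1}-\lambda_k$ the *gap*.

In [18], a Newton method with line search is applied on the Grassmann manifold. Its accumulation points are shown to be stationary, and the convergence is quadratic if the Hessian at an accumulation point is positive definite. Positive definiteness is verified when that point is a global minimizer solving (1.2) with $\Delta>0$. That the iterates find such a point is a hypothesis, and it can fail on one of the test problems of [18] (Example 6.1). Later work treats regularized Newton methods [9], infinite-dimensional models [2] and nonisolated minima [17], again without a guarantee that the limit is a global minimizer.

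The self-consistent field iteration converges globally when a uniform gap dominates the nonlinearity [5, 11]. One can also pass to the convex set of all density matrices, as in the optimal damping algorithm [7]; see also [6]. This reaches the global minimizer for convex $F$, but it solves an eigenvalue problem at each step and puts no bound on the rank. In direct minimization one keeps instead a few extra orbitals with fractional occupations [12]. This raises the question of how many are needed before local descent can no longer be trapped.

The closest results concern the Burer–Monteiro factorization [4] of semidefinite programs. With $n$ diagonal constraints, a rank of order $\sqrt n$ removes spurious minimizers for generic costs [3]. Any rank $r$ gives an error of order $1/r$ [14]. When the solution has rank one, a rank governed by the condition number of the dual certificate is enough [10], and Rakoto Endor and Waldspurger [16] found the sharp threshold. These results are analogues of the case $k=1$. For $k>1$ the density matrix must also satisfy $D\preceq I$, and this constraint is active on a $k$-dimensional subspace at the solution.

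In this paper we answer the question for all $k$. Define

$$W:=2\min_{v\in\mathbb R^n}\|L-\mathrm{Diag}(v)\|_2.\tag{1.3}$$

Then $W\le\lambda_{\max}(L)-\lambda_{\min}(L)$. For the standard unscaled Laplacian on a $d$-dimensional grid, with any external potential added, $W\le4d$. We prove the following.

1. Suppose that (1.2) has a solution with $\Delta\ge W/(p-4)+\delta$, where $p\ge5$ and $\delta>0$ are input parameters. Then a Riemannian Newton algorithm with $k+p$ orbitals converges from every starting point to the global minimizer of (1.1), and the convergence is Q-quadratic (Theorems 4.5 and 4.6).
2. If (1.2) has a solution with $\Delta>0$ and $p>W/\Delta+3$, then $D_*$ is the only local minimizer of $E$ among density matrices of rank at most $k+p$. With no assumption on (1.2), and for any $p\ge4$, every local minimizer has energy within $kW/(2(p-3))$ of the minimum over all density matrices (Theorem 5.1).
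3. For general $L$, the constant $3$ in $p>W/\Delta+3$ cannot be replaced by a number below $-1$ (Example 6.2).

The proof sums the Hessian over a family of directions that leave the density unchanged to first order. This idea comes from work on synchronization [10, 13, 14]. The new ingredient is a family that respects $D\preceq I$ and whose total cost depends neither on $k$ nor on the potential. The threshold stays bounded for growing systems whose gap stays open. It does grow under mesh refinement, since $W/\Delta$ then grows.

Section 2 collects preliminary facts, and section 3 describes the algorithm. Its convergence is proved in section 4. Section 5 treats local minimizers of bounded rank. Section 6 gives two examples, and section 7 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $[A,B]=AB-BA$, and $\mathbf 1$ for the vector of ones. All computations are in exact arithmetic.

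We identify the Grassmann manifold $\mathrm{Gr}(r,N)$ with the set of orthogonal projectors $P$ of rank $r$ on $\mathbb R^N$. A tangent vector at $P$ is represented by a matrix $K$ with $K=(I-P)KP$, and has length $\|K\|$. If $P=ZZ^T$ with $Z^TZ=I_r$, then $KZ$ is the horizontal lift used in [1, 18]. Let $R_P(K)$ be the orthogonal projector onto the range of $P+K$. This is the second-order retraction of [18], and

$$R_P(\tau K)=P+\tau(K+K^T)+\tau^2(KK^T-K^TK)+O(\tau^3),\tag{2.1}$$

uniformly for bounded $K$.

For a symmetric $n\times n$ matrix $D$ with $0\preceq D\preceq I$ and for $\Pi\in\mathrm{Gr}(k,n)$, put

$$x:=\mathrm{tr}\big(D(I-\Pi)\big)\ge0,\qquad y:=\mathrm{tr}\big((I-D)\Pi\big)\ge0.\tag{2.2}$$

Since $\mathrm{tr}\,D^2\le\mathrm{tr}\,D$, we have

$$x-y=\mathrm{tr}\,D-k,\qquad\|D-\Pi\|^2\le x+y.\tag{2.3}$$

The next lemma is a standard consequence of convexity.

**LEMMA 2.1.** *Let $X_*$ solve (1.2), let $0\preceq D\preceq I$, and define $x,y$ with $\Pi=D_*$. For every $\mu\in\mathbb R$,*

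$$\langle H(D)-\mu I,\,D-D_*\rangle\ge(\lambda_{k+1}-\mu)x+(\mu-\lambda_k)y.$$

*If $\Delta>0$, then $X_*$ is the global minimizer of (1.1), and it is unique up to an orthogonal factor on the right.*

*Proof.* The function $E$ is convex with gradient $H/2$, so $\langle H(D)-H(D_*),D-D_*\rangle\ge0$. The matrix $A_*=H(D_*)-\mu I$ commutes with $D_*$. Hence

$$\langle A_*,D-D_*\rangle=\langle A_*,(I-D_*)D(I-D_*)\rangle-\langle A_*,D_*(I-D)D_*\rangle\ge(\lambda_{k+1}-\mu)x-(\lambda_k-\mu)y.$$

This gives the inequality. If $\mathrm{tr}\,D=k$, then $x=y$ and

$$E(D)-E(D_*)\ge\tfrac12\langle A_*,D-D_*\rangle\ge\tfrac12\Delta y.$$

The last claim now follows from (2.3). □

## 3. Riemannian Newton Algorithm

We first write density matrices of bounded rank as corners of larger projectors. We then differentiate the resulting energy and state the algorithm.

### 3.1. The enlarged Grassmann manifold

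Fix an integer $p\ge1$ and put

$$r:=k+p,\qquad q:=r+1,\qquad\mathcal G:=\mathrm{Gr}(r,n+q).$$

Thus we add $p$ orbitals and $q$ auxiliary coordinates. For $P\in\mathcal G$ write

$$P=\begin{pmatrix}D&C\\C^T&G\end{pmatrix},\qquad D\in\mathbb R^{n\times n},\qquad t:=\mathrm{tr}\,D-k.\tag{3.1}$$

Then $0\preceq D\preceq I$, $\mathrm{rank}\,D\le r$, $0\preceq G\preceq I$, $CC^T=D-D^2$ and $\mathrm{tr}\,G=p-t$.

Conversely, every $D$ with $0\preceq D\preceq I$ and rank at most $r$ occurs in (3.1), by the classical dilation. Write $D=YY^T$ with $Y\in\mathbb R^{n\times r}$. Stacking $Y$, $(I_r-Y^TY)^{1/2}$ and a zero row gives a matrix $Z$ with orthonormal columns, and we take $P=ZZ^T$.

We call $P$ *reduced* if $D\in\mathrm{Gr}(k,n)$. In that case $C=0$ and $t=0$. A feasible point $X$ of (1.1) gives the reduced point $\iota(X):=XX^T\oplus I_p\oplus0_{k+1}$.

### 3.2. Riemannian gradient and Riemannian Hessian

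Let $M>0$ satisfy $\|H(D)\|_2\le M$ for all $D$ occurring in (3.1). In the Hartree case, any $M\ge\|L\|_2+\alpha r\max_i(L^\dagger)_{ii}$ will do. Given $\delta>0$, put $\kappa:=2M+p\delta$. For $\mu\in\mathbb R$ define

$$\Phi_\mu(P):=E(D)-\frac\mu2t+\frac\kappa4t^2,\qquad P\in\mathcal G.$$

The parameter $\mu$ acts as a chemical potential. At reduced points, $\Phi_\mu(P)=E(D)$.

For an $n\times n$ matrix $A$ write $\widehat A:=A\oplus0_q$. For a tangent vector $K$, let $\rho(K)\in\mathbb R^n$ consist of its first $n$ diagonal entries. Put

$$A:=H(D)-(\mu-\kappa t)I,\qquad T:=\nabla^2F(\mathrm{diag}\,D)+\kappa\mathbf 1\mathbf 1^T\succeq0.\tag{3.2}$$

Substituting (2.1) into $\Phi_\mu$ gives

$$\mathrm{grad}\,\Phi_\mu(P)=(I-P)\widehat AP,\tag{3.3}$$

$$\mathrm{Hess}\,\Phi_\mu(P)[K]=(I-P)\Big([\widehat A,K]+2\big(\mathrm{Diag}(T\rho(K))\oplus0_q\big)\Big)P.\tag{3.4}$$

In particular,

$$\langle K,\mathrm{Hess}\,\Phi_\mu(P)[K]\rangle=\langle K,[\widehat A,K]\rangle+2\rho(K)^TT\rho(K).\tag{3.5}$$

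### 3.3. Riemannian Newton algorithm

Step 5 below is the iteration of [18], applied to $\Phi_\mu$. Step 2 is a standard negative curvature step; see, for example, [8] for the use of negative curvature on manifolds. Steps 2–4 are entered only when the gradient is small. We write $D^j$ and $t_j$ for the quantities in (3.1) at $P^j$.

**ALGORITHM 3.1.** (A Riemannian Newton algorithm with $p$ extra orbitals)

**Step 0.** Choose $p\ge5$, $\delta>0$, $\eta\in(0,1)$, $\sigma\in(0,1/2)$ and any $P^0\in\mathcal G$, for instance $P^0=\iota(X^0)$. Set $\theta:=\delta/100$, $[a,b]:=[-M,M]$ and $j:=\ell:=0$.

**Step 1.** Set $\mu:=(a+b)/2$ and $g_j:=\|\mathrm{grad}\,\Phi_\mu(P^j)\|$. If $g_j>\theta$, go to Step 5.

**Step 2.** (Negative curvature.) If $\mathrm{Hess}\,\Phi_\mu(P^j)\succeq-\theta I$, go to Step 3. Otherwise choose a unit tangent vector $K$ with

$$\langle K,\mathrm{Hess}\,\Phi_\mu(P^j)[K]\rangle\le-\theta/2,\qquad\langle\mathrm{grad}\,\Phi_\mu(P^j),K\rangle\le0.$$

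Take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\Phi_\mu(R_{P^j}(\tau K))\le\Phi_\mu(P^j)-\theta\tau^2/8$. Set $P^{j+1}:=R_{P^j}(\tau K)$ and go to Step 6.

**Step 3.** (Bisection.) If $|t_j|\le128g_j^2/\delta^2$, go to Step 4. Otherwise set $b:=\mu$ if $t_j>0$, and $a:=\mu$ if $t_j<0$. Set $P^{j+1}:=P^j$ and go to Step 6.

**Step 4.** (Reduction.) Let $X$ consist of orthonormal eigenvectors for the $k$ largest eigenvalues of $D^j$. If $P^j$ is not reduced and $E(XX^T)\le\Phi_\mu(P^j)+2^{-\ell}$, set $P^{j+1}:=\iota(X)$, increase $\ell$ by one, and go to Step 6.

**Step 5.** (Newton step.) Put $\eta_j:=\min\{\eta,g_j\}$. Run the conjugate gradient (CG) method on the Newton equation, from zero and for at most $\dim\mathcal G$ iterations. Let $K$ be the first iterate with

$$\|\mathrm{Hess}\,\Phi_\mu(P^j)[K]+\mathrm{grad}\,\Phi_\mu(P^j)\|\le\eta_jg_j.\tag{3.6}$$

If CG yields no such iterate, or if that iterate violates

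$$\langle\mathrm{grad}\,\Phi_\mu(P^j),K\rangle\le-\eta_j\|K\|^2,\tag{3.7}$$

use $K:=-\mathrm{grad}\,\Phi_\mu(P^j)$. Set $P^{j+1}:=R_{P^j}(\tau K)$, where $\tau\in\{1,\frac12,\frac14,\dots\}$ is the largest value with

$$\Phi_\mu(R_{P^j}(\tau K))\le\Phi_\mu(P^j)+\sigma\tau\langle\mathrm{grad}\,\Phi_\mu(P^j),K\rangle.\tag{3.8}$$

**Step 6.** Increase $j$ by one and return to Step 1.

Only an $(n+q)\times r$ orthonormal basis of the range of $P^j$ has to be stored. A Hessian–vector product needs products of $L$ with $n\times r$ matrices, one application of $\nabla^2F$, and $O((n+r)r^2)$ further operations.

**LEMMA 3.2.** *If $P^j$ is reduced and Step 5 is executed, then $P^{j+1}$ is reduced. Moreover, $D^{j+1}$ is obtained from $D^j$ by the same step applied to $E$ on $\mathrm{Gr}(k,n)$.*

*Proof.* We have $P^j=D^j\oplus G$. By (3.3), the gradient equals $\mathrm{grad}\,E(D^j)\oplus0$. Let $K_0$ be tangent to $\mathrm{Gr}(k,n)$ at $D^j$. Then $\mathrm{tr}\,K_0=0$ and $[A,K_0]=[H(D^j),K_0]$. So (3.4) maps $K_0\oplus0$ to $\mathrm{Hess}\,E(D^j)[K_0]\oplus0$, and all CG iterates have the form $K_0\oplus0$. Finally, $R_{P^j}(\tau K_0\oplus0)=R_{D^j}(\tau K_0)\oplus G$. □

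## 4. Convergence Analysis

The convergence theorems use the following assumption, which does not refer to the iterates.

**Assumption 4.1.** *Problem (1.2) has a solution $X_*$, and the parameters $p\ge5$ and $\delta>0$ satisfy*

$$\Delta\ge\varepsilon+\delta,\qquad\text{where }\ \varepsilon:=\frac W{p-4}.$$

If a bound $0<\Delta_0\le\Delta$ is known, one may take $\delta=\Delta_0/2$ and $p=5+\lfloor2W/\Delta_0\rfloor$.

### 4.1. Global convergence

We begin with the main estimate. At an approximate second-order point, it bounds how far an empty level can lie below the chemical potential. It does not use Assumption 4.1.

**LEMMA 4.2.** *Let $P\in\mathcal G$, and let $A-L$ be any diagonal matrix. Put $g:=\|(I-P)\widehat AP\|$ and $m:=\mathrm{tr}\,G$. Suppose that $\nu\ge0$ and*

$$\langle K,[\widehat A,K]\rangle\ge-\nu\|K\|^2\quad\text{for all tangent vectors }K\text{ with }\rho(K)=0.\tag{4.1}$$

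*Then the following hold.*

(i) *Every unit vector $z$ in the range of $P$ satisfies $z^T\widehat Az\le\nu$.*

(ii) *If $m\ge4$, every unit vector $z$ in the kernel of $P$ satisfies*

$$z^T\widehat Az\ge-\Big(\frac W{m-3}+5\nu+7g\Big).$$

*Proof.* (i) Since $q>\mathrm{rank}\,P$, there is a unit vector $e\in\ker P$ whose first $n$ entries vanish. Then $\widehat Ae=0$, and $K=ez^T$ is a unit tangent vector with $\rho(K)=0$. For this $K$, the left-hand side of (4.1) is $-z^T\widehat Az$.

(ii) Let $z=(\psi,\zeta)\in\mathbb R^n\times\mathbb R^q$ minimize $z^T\widehat Az$ over unit vectors in $\ker P$, and call the minimum $-h$. We may assume that $h>0$. Then $(I-P)\widehat Az=-hz$ and $\|P\widehat Az\|\le g$. Also $\|[\widehat A,P]\|^2=2g^2$, and the off-diagonal blocks of $[\widehat A,P]$ in the partition (3.1) are $AC$ and $-C^TA$. Hence

$$\|A\psi\|\le h+g,\qquad\|AC\|\le g.\tag{4.2}$$

*Construction of the directions.* Let $c_i^T$ be the $i$th row of $C$. Put $u_i=c_i/\|c_i\|$ if $c_i\ne0$, and $u_i=0$ otherwise. For $l=1,\dots,q$, let $w_l=(Ce_l,Ge_l)$ be column $n+l$ of $P$, where $e_l$ is the $l$th coordinate vector of $\mathbb R^q$. Let $N_l\in\mathbb R^{n\times q}$ have $i$th row $\psi_i(u_i)_l\,u_i^T$. Define

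$$K_l:=zw_l^T,\qquad\Omega_l:=\begin{pmatrix}0&N_l\\-N_l^T&0\end{pmatrix},\qquad K_l':=(I-P)\Omega_lP.$$

Both $K_l$ and $K_l'$ are tangent vectors. We have $K_l'+K_l'^T=[\Omega_l,P]$, whose upper left block is $N_lC^T+CN_l^T$. Therefore

$$\rho(K_l')_i=\psi_i(u_i)_l\,u_i^Tc_i=\psi_iC_{il}=\rho(K_l)_i.$$

So (4.1) applies to each $K_l-K_l'$.

*Norms.* The $i$th row of $N:=[N_1,\dots,N_q]$ has norm at most $|\psi_i|$. For any symmetric or skew-symmetric matrix $S$, the blocks $(I-P)SP$ and $PS(I-P)$ have equal norms, so

$$\|(I-P)SP\|\le\|S\|/\sqrt2.\tag{4.3}$$

In particular $\|K_l'\|\le\|N_l\|$. Thus

$$\sum_l\|K_l\|^2=\mathrm{tr}\,G=m,\qquad\sum_l\|K_l'\|^2\le\|N\|^2\le1.\tag{4.4}$$

Next, $\sum_lN_l^TCe_l=C^T\psi$, and $Pz=0$ gives $C^T\psi=-G\zeta$. Hence

$$s:=\sum_l\langle K_l,K_l'\rangle=\sum_l\big(\psi^TN_lGe_l-\zeta^TN_l^TCe_l\big)=\sum_i\psi_i^2\,u_i^TGu_i+\zeta^TG\zeta.$$

Since $0\preceq G\preceq I$, we have $0\le s\le1$. It follows that

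$$\sum_l\|K_l-K_l'\|^2\le m+1.\tag{4.5}$$

*Terms involving $K_l$.* Write $B(K,K'):=\langle K',[\widehat A,K]\rangle$, which is a symmetric bilinear form. For every tangent vector $K'$,

$$B(K_l,K')=-h\langle K_l,K'\rangle-\langle z(\widehat Aw_l)^T,K'\rangle.$$

By (4.2), $\sum_l\|\widehat Aw_l\|^2=\|AC\|^2\le g^2$. The Cauchy–Schwarz inequality and (4.4) give

$$\sum_lB(K_l,K_l)\le-hm+g\sqrt m,\qquad-2\sum_lB(K_l,K_l')\le2hs+2g\le2h+2g.\tag{4.6}$$

*Terms involving only $K_l'$.* Let $A_0:=P\widehat AP+(I-P)\widehat A(I-P)$. This matrix commutes with $P$, and $\|\widehat A-A_0\|_2\le g$. Therefore

$$B(K_l',K_l')=\langle K_l',[A_0,K_l']\rangle=\langle K_l',(I-P)[A_0,\Omega_l]P\rangle.$$

The matrix $[A_0,\Omega_l]$ is symmetric. Moreover,

$$\|[\widehat A,\Omega_l]\|=\sqrt2\,\|AN_l\|,\qquad\|[\widehat A-A_0,\Omega_l]\|\le2\sqrt2\,g\|N_l\|.$$

By (4.3), $B(K_l',K_l')\le\|N_l\|\big(\|AN_l\|+2g\|N_l\|\big)$. Summing over $l$ gives $\sum_lB(K_l',K_l')\le\|AN\|+2g$.

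By (1.3), we can write $A=L_0+V$ with $\|L_0\|_2=W/2$ and $V$ diagonal. The bound on the rows of $N$ gives $\|VN\|\le\|V\psi\|$. Hence

$$\|AN\|\le W/2+\|V\psi\|\le W+\|A\psi\|\le W+h+g.$$

The size of $V$ has dropped out, and we obtain

$$\sum_lB(K_l',K_l')\le W+h+3g.\tag{4.7}$$

*Conclusion.* Sum (4.1) over the vectors $K_l-K_l'$ and use (4.5)–(4.7):

$$-\nu(m+1)\le-(m-3)h+W+(\sqrt m+5)g.$$

For $m\ge4$ we have $m+1\le5(m-3)$ and $\sqrt m+5\le7(m-3)$. This proves (ii). □

These spectral bounds allow us to compare $D$ with any projector of rank $k$.

**LEMMA 4.3.** *Under the hypotheses of Lemma 4.2, let $m\ge4$ and $\Pi\in\mathrm{Gr}(k,n)$. With $x,y$ as in (2.2),*

$$\langle A,D-\Pi\rangle\le\nu x+\Big(\frac W{m-3}+5\nu+7g\Big)y+g\sqrt{2(x+y)}.$$

*Proof.* Put $S=I-2\Pi$ and $\mathrm{sym}(Y)=(Y+Y^T)/2$. Multiplying out shows that

$$D-\Pi=D(I-\Pi)D-(I-D)\Pi(I-D)+\mathrm{sym}\big(DS(I-D)\big).$$

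We pair each of the three terms with $A$.

Let $\xi$ run over an orthonormal basis of $\ker\Pi$, and apply Lemma 4.2(i) to the vectors $P(\xi,0)$. Their first $n$ entries are $D\xi$, and their squared norms add up to $x$. So the first term contributes at most $\nu x$.

Let $\xi$ run over an orthonormal basis of the range of $\Pi$, and apply Lemma 4.2(ii) to the vectors $(I-P)(\xi,0)$. Their first $n$ entries are $(I-D)\xi$, and their squared norms add up to $y$. So the second term contributes at most the stated multiple of $y$.

The third term contributes $\langle(I-P)\widehat AP,\,(I-P)\widehat SP\rangle$. Since $\widehat S=\widehat{I-\Pi}-\widehat\Pi$,

$$\|(I-P)\widehat SP\|\le\|\widehat{(I-\Pi)}P\|+\|(I-P)\widehat\Pi\|=\sqrt x+\sqrt y\le\sqrt{2(x+y)}.$$

The Cauchy–Schwarz inequality completes the proof. □

Under Assumption 4.1, define

$$\mu_-:=\lambda_k+\varepsilon+\delta/4,\qquad\mu_+:=\lambda_{k+1}-\delta/4.$$

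The interval $[\mu_-,\mu_+]$ lies in $[-M,M]$ and has length at least $\delta/2$. The next result holds on all of $\mathcal G$.

**THEOREM 4.4.** *Suppose that Assumption 4.1 holds. Let $|\mu|\le M$ and $\theta=\delta/100$, and let $P\in\mathcal G$ satisfy*

$$g:=\|\mathrm{grad}\,\Phi_\mu(P)\|\le\theta,\qquad\mathrm{Hess}\,\Phi_\mu(P)\succeq-\theta I.$$

*Then the following hold.*

(i) *$\|D-D_*\|^2\le16g^2/\delta^2+8M|t|/\delta$.*

(ii) *If $t>128g^2/\delta^2$, then $\mu>\mu_+$. If $t<-128g^2/\delta^2$, then $\mu<\mu_-$.*

(iii) *If $\mu\in[\mu_-,\mu_+]$, then $\|D-D_*\|\le12g/\delta$.*

*Proof.* Let $A$ be as in (3.2). By (3.5), condition (4.1) holds with $\nu=\theta$.

We first show that $t\le1$. If $t>1$, then $A\succeq(\kappa-2M)I=p\delta I$. Hence

$$\mathrm{tr}(\widehat AP)=\mathrm{tr}(AD)\ge p\delta(k+1)\ge\delta r.$$

But Lemma 4.2(i) gives $\mathrm{tr}(\widehat AP)\le\theta r$, a contradiction. So $m=p-t\ge p-1\ge4$, and $W/(m-3)\le\varepsilon$.

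Define $x,y$ with $\Pi=D_*$, so that $t=x-y$. Put $c_+:=\lambda_{k+1}-\mu$ and $c_-:=\mu-\lambda_k-\varepsilon$. Then $c_++c_-\ge\delta$ and $|c_+-c_-|\le4M$. We have

$$\langle A,D-D_*\rangle=\langle H(D)-\mu I,D-D_*\rangle+\kappa t^2.$$

We bound this from below by Lemma 2.1 and from above by Lemma 4.3. Since $12\theta\le\delta/8$, the result is

$$c_+x+c_-y\le\frac\delta8(x+y)+g\sqrt{2(x+y)}.\tag{4.8}$$

The left-hand side equals $\frac12(c_++c_-)(x+y)+\frac12(c_+-c_-)t$, which is at least $\frac\delta2(x+y)-2M|t|$. Also $g\sqrt{2(x+y)}\le\frac\delta8(x+y)+4g^2/\delta$. Thus $\frac\delta4(x+y)\le4g^2/\delta+2M|t|$, and (i) follows from (2.3).

If $t\ge0$ and $\mu\le\mu_+$, then $c_+\ge\delta/4$ and

$$c_+x+c_-y=c_+t+(c_++c_-)y\ge\tfrac\delta4(t+2y)=\tfrac\delta4(x+y).$$

If $t\le0$ and $\mu\ge\mu_-$, then $c_-\ge\delta/4$ and

$$c_+x+c_-y=c_-|t|+(c_++c_-)x\ge\tfrac\delta4(|t|+2x)=\tfrac\delta4(x+y).$$

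In both cases (4.8) gives $x+y\le128g^2/\delta^2$. Since $|t|\le x+y$, this proves (ii). If $\mu\in[\mu_-,\mu_+]$, one of the two cases applies, and (iii) follows from (2.3). □

We can now identify the limit of the algorithm.

**THEOREM 4.5.** *Suppose that Assumption 4.1 holds. For every $P^0\in\mathcal G$, Algorithm 3.1 has the following properties.*

(i) *It makes at most $\log_2(4M/\delta)$ bisections.*

(ii) *For all large $j$, the point $P^j$ is reduced and $P^{j+1}$ is produced by Step 5.*

(iii) *The whole sequence $\{D^j\}$ converges to $D_*=X_*X_*^T$, where $X_*$ is the global minimizer of (1.1).*

*Proof.* Whenever Step 3 is reached, the hypotheses of Theorem 4.4 hold. By part (ii) of that theorem, each bisection preserves the inclusion $[\mu_-,\mu_+]\subset[a,b]$. It also halves $b-a$, which starts at $2M$ and stays at least $\delta/2$. This proves (i). From now on we consider iterations after the last bisection, so $\mu$ is fixed.

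Since $\mathcal G$ is compact and $R$ is of second order, a direction chosen in Step 2 satisfies

$$\Phi_\mu(R_{P^j}(\tau K))\le\Phi_\mu(P^j)-\theta\tau^2/4+c\tau^3,\qquad0\le\tau\le1,$$

with $c$ independent of $j$. Each negative curvature step therefore lowers $\Phi_\mu$ by at least a fixed positive amount. Step 5 does not raise $\Phi_\mu$, and all reductions together raise it by at most $\sum_{\ell\ge0}2^{-\ell}=2$. As $\Phi_\mu$ is bounded below, there are only finitely many negative curvature steps. After the last one, Lemma 3.2 shows that at most one reduction occurs. Hence all late iterates are produced by Step 5, and $\ell$ is eventually constant.

We claim that $g_j\to0$. Otherwise $g_j$, and hence $\eta_j$, is bounded away from zero along a subsequence. A direction satisfying (3.6) and (3.7) obeys

$$(1-\eta)g_j\le\|\mathrm{Hess}\,\Phi_\mu(P^j)[K]\|,\qquad\|K\|\le g_j/\eta_j.$$

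Along the subsequence, $\|K\|$ is therefore bounded above and away from zero. By (3.7), $\langle\mathrm{grad}\,\Phi_\mu(P^j),K\rangle$ is at most a fixed negative number. The same holds for the direction $K=-\mathrm{grad}\,\Phi_\mu(P^j)$. By Taylor's formula and compactness, the step sizes in (3.8) are bounded away from zero. So $\Phi_\mu$ falls by a fixed amount infinitely often, which is impossible.

For large $j$ we thus have $g_j\le\theta$, and the algorithm passes through Steps 2–4 without acting. Consequently

$$\mathrm{Hess}\,\Phi_\mu(P^j)\succeq-\theta I,\qquad|t_j|\le128g_j^2/\delta^2.$$

Theorem 4.4(i) gives $D^j\to D_*$. Together with Lemma 2.1, this proves (iii).

Finally, $\Phi_\mu(P^j)\to E(D_*)$, and the matrices $X$ formed in Step 4 satisfy $XX^T\to D_*$. The energy test of Step 4 is therefore met for all large $j$. Since no reduction takes place, $P^j$ must already be reduced. This proves (ii). □

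### 4.2. Quadratic convergence

By Theorem 4.5(ii) and Lemma 3.2, the extra orbitals eventually decouple, and the iteration becomes that of [18]. The remaining local argument is the usual one [1, 18]. We include it because $F$ is more general here.

**THEOREM 4.6.** *Suppose that Assumption 4.1 holds. For every $P^0\in\mathcal G$ there are $c>0$ and $j_0$ such that, for all $j\ge j_0$, we have $D^j=X^j(X^j)^T$ with $(X^j)^TX^j=I_k$, and*

$$\|D^{j+1}-D_*\|\le c\,\|D^j-D_*\|^2.$$

*Proof.* By Theorem 4.5 and Lemma 3.2, we may work with $E$ on $\mathrm{Gr}(k,n)$, and $D^j\to D_*$. For a tangent vector $K$ at $D_*$, formula (3.5) gives

$$\langle K,\mathrm{Hess}\,E(D_*)[K]\rangle\ge\langle K,[H(D_*),K]\rangle\ge\Delta\|K\|^2.$$

For large $j$ we therefore have $\mathrm{Hess}\,E(D^j)\succeq(\Delta/2)I$ and $\eta_j=g_j$. Also, $g_j$ lies between two positive multiples of $\|D^j-D_*\|$. If $g_j=0$, the sequence stays at $D_*$, so assume that $g_j>0$.

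CG reaches (3.6) because the Hessian is positive definite. The resulting $K$ has residual at most $g_j^2$, so $\|K\|$ lies between two positive multiples of $g_j$. For large $j$,

$$\langle\mathrm{grad}\,E(D^j),K\rangle=-\langle K,\mathrm{Hess}\,E(D^j)[K]\rangle+O(g_j^3)\le-\tfrac\Delta4\|K\|^2.$$

Hence (3.7) holds. Taylor's formula gives

$$E(R_{D^j}(K))-E(D^j)=\tfrac12\langle\mathrm{grad}\,E(D^j),K\rangle+O(g_j^3).$$

Since $\sigma<1/2$, the value $\tau=1$ is accepted in (3.8).

The gradient of $E\circ R_{D^j}$ at $K$ equals the residual in (3.6) up to $O(\|K\|^2)$, so it is $O(g_j^2)$. The differential of $R_{D^j}$ at $K$ has a uniformly bounded inverse for small $K$. Thus $g_{j+1}=O(g_j^2)$, which proves the claim. □

## 5. A Condition Excluding Spurious Local Minimizers

Lemma 4.3 also gives a statement that involves no algorithm, chemical potential or penalty. Let

$$\mathcal D_r:=\{D=D^T\in\mathbb R^{n\times n}:\ 0\preceq D\preceq I,\ \mathrm{tr}\,D=k,\ \mathrm{rank}\,D\le r\}.$$

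Then $\mathcal D_k=\mathrm{Gr}(k,n)$, and $\mathcal D_n$, the set of all density matrices, is its convex hull.

**THEOREM 5.1.** *Let $p\ge4$, and let $D$ be a local minimizer of $E$ on $\mathcal D_{k+p}$.*

(i) *Without any assumption on (1.2),*

$$E(D)\le\min_{\mathcal D_n}E+\frac{kW}{2(p-3)}.$$

(ii) *If (1.2) has a solution $X_*$ with $\Delta>W/(p-3)$, then $D=X_*X_*^T$.*

*Proof.* We first show that

$$\langle H(D),D-\Pi\rangle\le\frac W{p-3}\,\mathrm{tr}\big((I-D)\Pi\big)\quad\text{for all }\Pi\in\mathrm{Gr}(k,n).\tag{5.1}$$

Suppose that $D$ is a projector. It is stationary on $\mathrm{Gr}(k,n)$, so it commutes with $H(D)$. Take unit vectors $u$ in its kernel and $w$ in its range. The matrix $D+\tau(uu^T-ww^T)$ lies in $\mathcal D_{k+p}$ for $0\le\tau\le1$, so $u^TH(D)u\ge w^TH(D)w$. Thus the range of $D$ belongs to the $k$ lowest eigenvalues of $H(D)$. The left-hand side of (5.1) is then nonpositive.

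Suppose that $D$ is not a projector, and choose $P\in\mathcal G$ with corner $D$. Then $P$ is a local minimizer of the energy of the corner subject to $t=0$. The gradient of $t/2$ is $(I-P)\widehat{I_n}P$, whose squared norm is $\mathrm{tr}(D-D^2)>0$. So the constraint is regular at $P$.

By the first- and second-order necessary conditions, there is a $\mu$ such that $E-\mu t/2$ is stationary at $P$ and has a positive semidefinite Hessian on the hyperplane $\mathbf 1^T\rho(K)=0$. This hyperplane contains every $K$ with $\rho(K)=0$. By (3.3) and (3.5) with $\kappa=0$, Lemma 4.3 applies with $A=H(D)-\mu I$, $g=\nu=0$ and $m=p$. Since $\mathrm{tr}(D-\Pi)=0$, this gives (5.1).

Taking convex combinations in (5.1) yields $\langle H(D),D-D'\rangle\le kW/(p-3)$ for all $D'\in\mathcal D_n$. Convexity gives $E(D)-E(D')\le\frac12\langle H(D),D-D'\rangle$, which proves (i).

For (ii), take $\Pi=D_*$, so that $x=y$. Lemma 2.1 and (5.1) give $\Delta y\le Wy/(p-3)$. Hence $x=y=0$, and $D=D_*$ by (2.3). □

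## 6. Examples

Both examples belong to the Hartree case and are verified exactly. The first shows that a gap alone does not lead the algorithm of [18] to the global minimizer.

**Example 6.1.** Let $n=2$, $k=1$ and $L=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. The vectors $X_\pm=(1,\pm1)^T/\sqrt2$ have the same density, and both give $H=L+\frac\alpha2I$. Hence $X_+$ solves (1.2) with $\Delta=2$. The point $X_-$ is stationary but does not solve (1.2).

By (3.5), the Hessian on $\mathrm{Gr}(1,2)$ at $X_-$ equals $-2+\alpha/3$. It is positive for $\alpha>6$, which includes the value $\alpha=9$ of [18, Example 6.2(a)]. By the local estimates in the proof of Theorem 4.6, the algorithm of [18] with $\sigma<1/2$ then converges to $X_-X_-^T$ from all nearby starting points. Here $W=2$, so Algorithm 3.1 with $p=6$ and $\delta=1$ converges to $X_+X_+^T$ from every starting point, for every $\alpha\ge0$.

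The second example shows that Theorem 5.1(ii) is sharp up to the additive constant. It uses the antipodal configuration of [15], and its threshold agrees with that of [16] for semidefinite programs. The matrix $L$ is positive semidefinite, but it is not a grid Laplacian.

**Example 6.2.** Let $k=1$, $p\ge1$, $r=p+1$, $n=2r$ and $\omega>r$. Put $J=I_r-\mathbf 1\mathbf 1^T/r$ and

$$L=\frac12\begin{pmatrix}\omega J+I&\omega J-I\\\omega J-I&\omega J+I\end{pmatrix}.$$

This matrix has eigenvalue $0$ on the constant vectors, eigenvalue $1$ on the vectors $(v,-v)$, and eigenvalue $\omega$ on the vectors $(v,v)$ with $\mathbf 1^Tv=0$. Hence $W\le\omega$. For every $\alpha$, the vector $X_*=\mathbf 1/\sqrt n$ solves (1.2) with $\Delta=1$ and has energy $0$.

Every element of $\mathcal D_r$ has the form $YY^T$ with

$$Y=\frac1{\sqrt2}\begin{pmatrix}S+U\\S-U\end{pmatrix},\qquad S,U\in\mathbb R^{r\times r},\qquad\|S\|^2+\|U\|^2=1.$$

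Let $Y_0$ correspond to $S=0$ and $U=I/\sqrt r$. Its density is constant, so its energy is $1/2$. In general, $\mathrm{tr}(Y^TLY)=\|U\|^2+\omega\|JS\|^2$. The component of the density in the eigenspace of the eigenvalue $1$ is $(v,-v)$ with $v=\mathrm{diag}(SU^T)$. Therefore

$$2E(YY^T)-1\ge\omega\|JS\|^2-\|S\|^2+\alpha\|\mathrm{diag}(SU^T)\|^2.\tag{6.1}$$

Take $U=I/\sqrt r$. The last term then vanishes exactly when $S$ has zero diagonal. In that case each column $s$ of $S$ has a zero entry, so $(\mathbf 1^Ts)^2\le(r-1)\|s\|^2$. This gives $\|JS\|^2\ge\|S\|^2/r$, and the right-hand side of (6.1) is at least $(\omega/r-1)\|S\|^2$.

By compactness of the unit sphere, the right-hand side of (6.1) is therefore a positive definite form in $S$ once $\alpha$ is large. It remains so for $U$ near $I/\sqrt r$. Since $Y_0$ has full column rank, every element of $\mathcal D_r$ near $Y_0Y_0^T$ has a factor near $Y_0$. So $Y_0Y_0^T$ is a local minimizer on $\mathcal D_{k+p}$ that is not global.

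Here $W/\Delta\le\omega$, and $\omega$ may be arbitrarily close to $p+1$. Thus no condition $p>W/\Delta+c$ with $c<-1$ excludes spurious local minimizers in general.

## 7. Conclusions

When the interaction is convex and (1.2) has a solution with gap $\Delta>0$, any number $p>W/\Delta+3$ of extra orbitals removes all spurious local minimizers. For general symmetric $L$, this threshold is optimal up to the additive constant. Given a lower bound on the gap, the resulting Riemannian Newton algorithm converges to the global minimizer from every starting point and keeps the quadratic rate of [18].

We have not bounded the length of the global phase, and we have not tested the algorithm numerically. We also do not know whether, for grid Laplacians, $W/\Delta$ can be replaced by a quantity that stays bounded under mesh refinement and remains independent of the interaction strength.
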